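# Exact simulation under a Poincaré inequality and a one-sided bound on the Laplacian

Claude

*Autonomous unpublished manuscript*

**Summary.** The rejection sampler of Dai (2017) replaces the hat function by a lower bound on $\|\alpha\|^2+\operatorname{div}\alpha$, where $\alpha$ is a Langevin drift. Its cost is exponential in the dimension even for a normal target. We ask what such a bound can achieve for a continuous density $f$ on $\mathbf R^q$ with a known Poincaré constant, taking $\alpha=\frac12\nabla\log f$. We use only values of $f$ up to a constant, and a starting point whose density is within a known factor $e^D$ of the maximum. If $\operatorname{div}\alpha$ has a known lower bound, we simulate exactly from $f$ with an expected number of evaluations that is polynomial in $q$, $D$ and the two constants. No convexity and no other bound on the derivatives are needed. Under Dai's weaker bound, and given an initial density at most $e^Df$, the cost of exact simulation has order at most $\exp(C\sqrt L)$ times the product of the two constants, where $L$ is $D+q$ up to a logarithmic factor. We prove that no algorithm can improve the order $\sqrt L$ of this exponent.

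*Keywords:* Bernoulli factory; Exact Monte Carlo simulation; Hypercontractivity; Poincaré inequality; Random walk Metropolis; Subharmonic functions.

## 1. Introduction

An exact simulation method returns a realisation whose distribution is precisely the target, so that there is no burn-in to assess. Rejection sampling achieves this with a hat function, and a good one is rarely available in high dimensions. Coupling from the past (Propp and Wilson, 1996) needs a way of detecting coalescence, which usually comes from special structure in the model.

Much more is known about approximate simulation. Its cost can be bounded by combining a functional inequality, which excludes bottlenecks, with a regularity condition, which fixes a step size. Chen et al. (2022) treat targets with a Poincaré inequality and a Lipschitz log-gradient. Andrieu et al. (2024) treat random walk Metropolis under isoperimetry and a bound on the Taylor remainder of the log-density in every direction. Chen and Gatmiry (2023) use the trace of the Hessian together with its operator norm. Recent methods based on unbiased rejection steps give better rates for smooth targets (Chen et al., 2026a,b). The regularity conditions in these works control the curvature of the target direction by direction.

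### 1.1. Motivation: a lower bound in place of a hat function

Dai (2017) proposed a different kind of condition. Write the target as $f\propto g_1g_2$, with probability densities $g_1$ and $g_2$ that can be simulated, and let $\alpha=\nabla\log g_1$. The condition is

$$\tfrac12\left(\|\alpha\|^2+\operatorname{div}\alpha\right)\ge-\lambda. \tag{1}$$

Dai's algorithm joins draws from $g_1$ and $g_2$ by a Brownian bridge of length $T$ and applies the rejection step of Beskos et al. (2006). Monte Carlo fusion rests on the same bound (Dai et al., 2019). In Dai's examples, (1) is verified by discarding the square, that is, by proving

$$\tfrac12\operatorname{div}\alpha\ge-\lambda. \tag{2}$$

Such a bound is often easy to find, because it is one-sided and involves only the trace of a Hessian.

The resulting algorithm, however, does not scale. By the Feynman–Kac formula, its overall acceptance probability is $(2\pi T)^{q/2}e^{-\lambda T}\int g_1g_2$. For a standard normal target and the recommended choice $g_1=g_2\propto\sqrt f$, this is at most $(2e)^{-q/2}$ for every $T$.

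Some assumption against bottlenecks is unavoidable, since even smooth bimodal targets can require exponentially many evaluations (Ge et al., 2018). We therefore take $g_1\propto\sqrt f$, assume a Poincaré inequality, and ask whether (1) or (2) is then enough for efficient exact simulation.

The two bounds give different answers. With known constants and a starting point as in Theorem 2.1, bound (2) gives polynomial cost. Bound (1), with a suitable initial distribution, gives a cost that is exponential in a square root, and this cannot be improved. To our knowledge, no polynomial bound was available under (2) and a Poincaré inequality, even for approximate simulation.

### 1.2. The new idea and the structure of the paper

Neither bound prevents $f$ from dropping steeply in almost all directions from a given point. They do force any such drop to be balanced by growth in the remaining directions. Gaussian hypercontractivity shows that this growth compounds from one length scale to the next. A probability density cannot grow much around most of its points. Hence a Metropolis chain that mixes a few step sizes has a useful acceptance probability at most points, and we show that this makes it converge quickly.

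To remove the remaining error we reject the final state with a probability that depends on its unknown density. We estimate the error in this density by a product of independent factors. Their bounds multiply while their costs add. The estimator is therefore so small that it only has to be computed with exponentially small probability.

Section 2 states the results. Section 3 analyses the Metropolis chain. Section 4 gives a general method for making a rapidly mixing chain exact, and Section 5 applies it to $f$. Section 6 proves the lower bound, and Section 7 gives a discussion.

## 2. Methodology

### 2.1. Preliminaries

Let $f$ be a continuous probability density on $\mathbf R^q$, and let $g=\sqrt f$. We can evaluate $\tilde f=Zf$, where $Z>0$ is unknown. The cost of an algorithm is its number of evaluations, and real arithmetic is taken to be exact. The constants $C_P$ and $\lambda>0$ below are assumed known.

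**Condition 2.1.** *For every bounded, locally Lipschitz $\psi$,*
$$\operatorname{Var}_f(\psi)\le C_P\int\|\nabla\psi\|^2f .$$

**Condition 2.2.** *$\Delta g\ge-2\lambda g$ in the sense of distributions.*

**Condition 2.3.** *The function $\log g(x)+\lambda\|x\|^2/q$ is subharmonic, the value $-\infty$ being allowed.*

For positive $f\in C^2$ and $\alpha=\nabla\log g$, Conditions 2.2 and 2.3 are (1) and (2). In the form above they also allow zeros and upward kinks. Put

$$\kappa=\max(3,\lambda C_P).$$

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute and may change between occurrences. We write $\varphi_t$ for the $N(0,tI)$ density, $S_tv=\varphi_t*v$ and $f(B)=\int_Bf$.

### 2.2. Main results

**Theorem 2.1.** *Assume Condition 2.1. Suppose that we know $x_0$ and $D\ge0$ with $f(x_0)\ge e^{-D}\sup f$, and let*
$$L=D+q\log(q\kappa).$$

*(a) Under Condition 2.3, there is an algorithm that returns an exact draw from $f$ at expected cost at most*
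$$\kappa L^2\exp\{C\sqrt{\log(3L)}\}=\kappa L^{2+o(1)}.$$

*(b) Under Condition 2.2, suppose that we can also simulate from a density $\mu\le e^Df$ at unit cost. Then there is an algorithm that returns an exact draw from $f$ at expected cost at most $\kappa\exp(C\sqrt L)$.*

The main ingredient is the following convergence bound.

**Theorem 2.2.** *Assume Condition 2.1. Let $\mu\le Mf$ be a probability density, let $0<\varepsilon<1$, and put $L_0=\log(\kappa M/\varepsilon)$. Start the random walk Metropolis chain of Algorithm 1 from $\mu$, with a suitable number of step sizes. Its $\chi^2$ divergence from $f$ is at most $\varepsilon^2$ after*

*(a) $\kappa L_0\exp\{C\sqrt{\log(3L_0)}\}$ steps under Condition 2.3;*

*(b) $\kappa\exp(C\sqrt{L_0})$ steps under Condition 2.2.*

The square root in part (b) of these theorems is necessary.

**Theorem 2.3.** *There is an absolute constant $d_0$ with the following property. For all $q\ge d\ge d_0$, there is a family of positive $C^2$ densities on $\mathbf R^q$ satisfying the assumptions of Theorem 2.1(b) with common constants, where*
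$$x_0=0,\qquad \mu=\varphi_1,\qquad \kappa\le Cqd,\qquad D\le Cd^2 .$$
*Any algorithm whose output is within total variation distance $1/4$ of the target for every member of the family has expected cost at least $2^d$ for some member. This holds even if each evaluation also returns the first and second derivatives of $\tilde f$.*

**Remark 1:** With $d=q$ we have $L=O(q^2)$, and the lower bound is at least $\kappa\exp(c\sqrt L)$. With $d=\lfloor\sqrt q\rfloor$ we have $D=O(q)$ and $\kappa=O(q^2)$. In that range the worst-case cost under the assumptions of Theorem 2.1(b) lies between $\exp(c\sqrt q)$ and $\exp(C\sqrt{q\log q})$.

### 2.3. Two examples

EXAMPLE 2.1. Consider $n$ observations from a mixture of $K$ normal densities with unit variance. Give the means independent $N(0,\tau^2)$ priors and the weights a symmetric Dirichlet prior with parameter $\varrho$. Use the means and the logits of the weights as coordinates. Then $\Delta\log p_k\ge-1$ for each weight $p_k$. Also $\Delta\log\sum_ke^{a_k}\ge\min_k\Delta a_k$ for any smooth functions $a_k$. Hence, for all data, the posterior satisfies Condition 2.3 with $4\lambda=2n+K\varrho+K/\tau^2$.

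EXAMPLE 2.2. The planar Coulomb gas has density
$$f(x_1,\dots,x_N)\propto \prod_{i<j}\|x_i-x_j\|^\beta\prod_ie^{-\|x_i\|^2},\qquad x_i\in\mathbf R^2 .$$
Each $\log\|x_i-x_j\|$ is subharmonic, so Condition 2.3 holds with $\lambda=N$ for every $\beta>0$. The Hessian of $\log f$ has unbounded eigenvalues of both signs.

In both examples the Poincaré constant has to be bounded separately.

## 3. A Metropolis chain with several step sizes

In Sections 3 and 5 and Appendix A we rescale the coordinates by $\sqrt\lambda$. Then $\lambda=1$, and Condition 2.1 holds with constant $\kappa$.

Fix $R\ge1$. Let $A=\log(R+3)$ under Condition 2.3 and $A=R+3$ under Condition 2.2. Define

$$J=\lceil\sqrt A\rceil,\qquad \nu=\frac1J\sum_{j=1}^J\varphi_{2^{-j}},\qquad k=\frac{\nu+\nu*\nu}{2}.$$

Let $P$ be the Metropolis kernel with increment density $k$.

> 1. Simulate $i$ and $j$ independently and uniformly from $\{1,\dots,J\}$.
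> 2. Set $t=2^{-i}$ or $t=2^{-i}+2^{-j}$, each with probability $1/2$.
> 3. Simulate $y\sim N(x,tI)$.
> 4. Move to $y$ with probability $\min\{1,\tilde f(y)/\tilde f(x)\}$; otherwise stay at $x$.

**Algorithm 1:** One transition from $x$, in units where $\lambda=1$.

### 3.1. A lower bound for the acceptance probability

Conditions 2.2 and 2.3 enter the upper bounds only through the next lemma.

**Lemma 3.1.** *Let $t>0$. Condition 2.3 implies*
$$\log g\le t+S_t\log g. \tag{3}$$
*Each of Conditions 2.2 and 2.3 implies*
$$g\le e^tS_tg. \tag{4}$$

PROOF. A centred Gaussian law with covariance $tI$ is a mixture of uniform laws on spheres. So (3) follows from the sub-mean inequality and $S_t\|\cdot\|^2=\|\cdot\|^2+qt$. The integrals are well defined because $\log g\le g\in L^2$. Jensen's inequality then gives (4).

Under Condition 2.2, test the inequality against $\varphi_t(x-\cdot)$ multiplied by a smooth cut-off. Since $g\in L^2$, the cut-off can be removed, giving $\Delta S_tg\ge-2S_tg$. Thus $e^tS_tg(x)$ is nondecreasing in $t$. By continuity of $g$, it tends to $g(x)$ as $t\downarrow0$. □

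Write $\nu_x(dy)=\nu(y-x)\,dy$, and define

$$T_R=\{x:S_1f(x)\le e^Rf(x)\}.$$

Since $S_1f$ is a probability density bounded by 1,

$$f(T_R^c)\le e^{-R},\qquad f<e^{-R}\ \text{ on }T_R^c. \tag{5}$$

**Lemma 3.2.** *For every $x\in T_R$,*
$$\nu_x\{y:f(y)\ge e^{-4}f(x)\}\ge\rho,\qquad\text{where }\rho=e^{-6J}.$$

PROOF. Note that $f(x)>0$. For $0\le t\le1$, define

$$v_t(y)=\Big(1+t+\log\frac{g(y)}{g(x)}\Big)_+\qquad\text{or}\qquad v_t(y)=\Big(2e^t\frac{g(y)}{g(x)}-1\Big)_+$$

under Conditions 2.3 and 2.2 respectively. In both cases $v_0(x)=1$, and $v_t(y)>0$ implies $f(y)\ge e^{-4}f(x)$. By Lemma 3.1,

$$v_t\le S_{t'-t}v_{t'},\qquad 0\le t<t'\le1. \tag{6}$$

Put $N(t)=\{S_t(v_t^2)(x)\}^{1/2}$, and let $p(t)$ be the $N(x,tI)$ probability of $\{v_t>0\}$. By (6), $N(t)\ge S_tv_t(x)\ge1$.

The hypercontractive inequality of Nelson (1973), from $L^2$ to $L^3$ at correlation $2^{-1/2}$, states that for $v\ge0$

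$$\{S_t[(S_tv)^3](x)\}^{1/3}\le\{S_{2t}(v^2)(x)\}^{1/2}.$$

Combining it with Hölder's inequality and (6), we get for $t\le1/2$

$$N(t)\le p(t)^{1/6}\{S_t(v_t^3)(x)\}^{1/3}\le p(t)^{1/6}N(2t). \tag{7}$$

We next show that $N(1)\le e^A$. Under Condition 2.2, $N(1)\le2e\{S_1f(x)/f(x)\}^{1/2}\le2e^{1+R/2}\le e^A$. Under Condition 2.3, let $Y\sim N(x,I)$. Markov's inequality gives $\Pr[\log\{f(Y)/f(x)\}>R+s]\le e^{-s}$ for $s\ge0$. Therefore $N(1)\le2+(R+\sqrt2)/2\le e^A$.

Now apply (7) with $t=2^{-1},\dots,2^{-J}$. By the arithmetic–geometric mean inequality,

$$\frac1J\sum_{j=1}^Jp(2^{-j})\ge\Big\{\prod_{j=1}^Jp(2^{-j})\Big\}^{1/J}\ge N(1)^{-6/J}\ge e^{-6A/J}\ge\rho. \qquad\square$$

Inequality (7) is a Gaussian form of the classical principle that a subharmonic function with a thin positivity set must grow quickly. Hypercontractivity for log-subharmonic functions was studied, for other purposes, by Graczyk et al. (2010).

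### 3.2. From acceptance to convergence

Acceptance bounds are usually combined with an isoperimetric inequality, as in Andrieu et al. (2024). We have only a Poincaré inequality, so we use a smoothing argument. The Dirichlet form of $P$ is

$$\mathcal E(\psi)=\frac12\iint\{\psi(x)-\psi(y)\}^2\min\{f(x),f(y)\}\,k(x-y)\,dx\,dy .$$

**Lemma 3.3.** *Assume Condition 2.1 and one of Conditions 2.2 and 2.3. Let $\Gamma=\kappa e^{43J}$. For every bounded measurable $\psi$,*
$$\operatorname{Var}_f(\psi)\le\Gamma\Big\{\mathcal E(\psi)+\int_{T_R^c}(\psi^2+\nu*\psi^2)f\Big\}. \tag{8}$$

PROOF. We average $\psi$ over those points near $x$ at which $f$ is highest. Put

$$p_x(y)=\nu_x\{z:f(z)>f(y)\},\qquad \omega_x(y)=\{\rho-p_x(y)\}_+^2,\qquad E_x=\{y:p_x(y)<\rho\},$$

and define

$$W(x)=\int\omega_x\,d\nu_x,\qquad F(x)=\frac1{W(x)}\int\psi\,\omega_x\,d\nu_x .$$

If $Y\sim\nu_x$, then $p_x(Y)$ is stochastically no larger than a standard uniform variable. Hence $W\ge\rho^3/3$. Since $\omega_x\le\rho^2$, Jensen's inequality gives, for every real $a$,

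$$\{a-F(x)\}^2\le\frac3\rho\int_{E_x}\{a-\psi(y)\}^2\nu_x(dy). \tag{9}$$

Let $\partial$ denote differentiation in $x$ along a unit vector. By the Cauchy–Schwarz inequality,
$$\int\frac{(\partial\nu)^2}{\nu}\le\frac1J\sum_{j=1}^J2^j\le2^J,\qquad\text{and so}\qquad |\partial p_x(y)|\le2^{J/2}.$$
The function $F$ is bounded and $C^1$, with

$$\partial F(x)=\frac1{W(x)}\int\{\psi(y)-F(x)\}\,\partial\{\omega_x(y)\nu(y-x)\}\,dy .$$

The derivative in the integrand vanishes for $y\notin E_x$. After division by $\nu(y-x)$, its $L^2(\nu_x)$ norm is at most $(2\rho+\rho^2)2^{J/2}\le3\rho\,2^{J/2}$. The Cauchy–Schwarz inequality and (9) therefore give

$$\|\nabla F(x)\|^2\le243\,\rho^{-5}2^J\iint_{E_x\times E_x}\{\psi(y)-\psi(y')\}^2\nu_x(dy)\nu_x(dy'). \tag{10}$$

By Condition 2.1,

$$\operatorname{Var}_f(\psi)\le2\kappa\int\|\nabla F\|^2f+2\int(\psi-F)^2f. \tag{11}$$

We bound the two integrands by (10) and by (9) with $a=\psi(x)$.

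First let $x\in T_R$. If $f(y)<e^{-4}f(x)$, then $p_x(y)\ge\rho$ by Lemma 3.2. Hence $f(x)\le e^4f(y)$ for all $y\in E_x$. We may therefore replace $f(x)$ by $e^4\min\{f(y),f(y')\}$ in the first term of (11), and by $e^4\min\{f(x),f(y)\}$ in the second. Now $\int\nu(y-x)\nu(y'-x)\,dx=(\nu*\nu)(y-y')$, and both $\nu$ and $\nu*\nu$ are at most $2k$. So $T_R$ contributes at most

$$4e^4\,(486\,\kappa\rho^{-5}2^J+6\rho^{-1})\,\mathcal E(\psi)\le\Gamma\mathcal E(\psi).$$

For $x\notin T_R$, the integrals in (9) and (10) are each at most $2(\psi^2+\nu*\psi^2)(x)$. This gives the second term of (8). □

We record two further facts. First, since $J\le\sqrt{R+3}+1$,

$$\Gamma\le\kappa e^{R/2}\quad\text{whenever $R$ exceeds an absolute constant.} \tag{12}$$

Second, $P$ is a positive operator on $L^2(f)$. This standard fact holds because $\min\{f(x),f(y)\}=\int_0^\infty1\{f(x)>s\}1\{f(y)>s\}\,ds$ and $k$ has a nonnegative Fourier transform.

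PROOF OF THEOREM 2.2. We use (8) as a weak Poincaré inequality, as in Andrieu et al. (2022). Let $\psi_n=P^n(\mu/f)-1$, with norms taken in $L^2(f)$. Then $\|\psi_n\|^2$ is the $\chi^2$ divergence after $n$ steps. Also $|\psi_n|\le M$ and $\|\psi_0\|^2\le M$. By positivity, (8) and (5),

$$\|\psi_{n+1}\|^2\le\|\psi_n\|^2-\mathcal E(\psi_n)\le(1-\Gamma^{-1})\|\psi_n\|^2+2M^2e^{-R}.$$

Hence $\|\psi_n\|^2\le Me^{-n/\Gamma}+2\Gamma M^2e^{-R}$. Take $R=CL_0$ with $C$ large. By (12), the second term is at most $\varepsilon^2/2$. So is the first, once $n\ge\Gamma\log(2M/\varepsilon^2)$. Substituting the two values of $J$ gives (a) and (b). □

## 4. Exact simulation from a rapidly mixing chain

This section shows that a very slow exact sampler and a fast Markov chain can be combined into a fast exact sampler.

Two earlier ideas are relevant. Göbel et al. (2024) make a chain on a finite space exact through an expensive correction that is rarely needed. They compute the correction by brute force, which is not possible for a density known only through evaluations. Lee et al. (2014) use Bernoulli factories to simulate exactly from chains with an atom, at a cost that grows like the reciprocal of the regeneration probability. For our chain that probability is exponentially small.

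### 4.1. Reducing the range of an unbiased estimator

We use the following result of Huber (2016). Suppose that $b\ge1$ and $\delta>0$ are known and $bp\le1-\delta$. Then a Bernoulli($bp$) variable can be simulated exactly from an expected number $O(b/\delta)$ of independent Bernoulli($p$) variables. The next lemma combines it with the subtraction device of Nacu and Peres (2005).

**Lemma 4.1.** *Suppose that $|W|\le M$ and $|EW|\le\varepsilon\le M/2$, with $M$ and $\varepsilon$ known. A variable with values $\pm2\varepsilon$ and mean $EW$ can be simulated from an expected number $O(M^2/\varepsilon^2)$ of independent copies of $W$.*

PROOF. One copy of $W$ gives a coin with success probability $p=(1+EW/M)/2$. Put $a=1/2-\varepsilon/M$. Then
$$p_1=\frac{1-p}{1-a}\le1-\frac{\varepsilon}{2M},\qquad p_2=\frac{(1-a)M}{2\varepsilon}(1-p_1)=\frac12+\frac{EW}{4\varepsilon}\le\frac34 .$$
Huber's result gives a $p_1$-coin from $O(M/\varepsilon)$ $p$-coins, and a $p_2$-coin from $O(M/\varepsilon)$ $p_1$-coins, in expectation. Return $2\varepsilon$ if the $p_2$-coin succeeds and $-2\varepsilon$ otherwise. □

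### 4.2. The algorithm

In this subsection $P$ is a kernel on a general state space, reversible with respect to a probability measure $\pi$, and of the form

$$P(x,dy)=r(x)\delta_x(dy)+K(x,y)\pi(dy). \tag{13}$$

We call a transition that uses the first term a *hold*. Norms and inner products are in $L^2(\pi)$.

**Proposition 4.1.** *Let $0<\gamma\le1/2$ and $M\ge2$ be known, and let $\mu$ be an initial distribution. Suppose that $r\le1-\gamma$ everywhere, and that $\|P\psi\|\le(1-\gamma)\|\psi\|$ whenever $\pi(\psi)=0$. Suppose also that each of the following can be done at expected cost at most $M$:*

*(i) simulate a transition from any given state, observing whether it is a hold;*

*(ii) simulate from $\pi$, or from $\mu$;*

*(iii) for any given $x,y$, simulate an unbiased estimator of $K(x,y)$ with values in $[0,M]$.*

*Then an exact draw from $\pi$ can be obtained from an expected number $O(1)$ of independent runs of the chain started from $\mu$, each of length $O\{\gamma^{-1}\log^2(M/\gamma)\}$, at an additional expected cost $O(1)$.*

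PROOF. *Step 1: a uniform bound.* Splitting at the first transition that is not a hold gives

$$P^m\psi(x)=r(x)^m\psi(x)+\sum_{j=0}^{m-1}r(x)^j\langle K(x,\cdot),P^{m-1-j}\psi\rangle. \tag{14}$$

By reversibility, $P^m(x,dy)=r(x)^m\delta_x(dy)+K_m(x,y)\pi(dy)$, where

$$K_m(x,y)=\sum_{j=0}^{m-1}r(x)^j\,[P^{m-1-j}K(x,\cdot)](y). \tag{15}$$

If $\pi(\psi)=0$ and $|\psi|\le M$, then (14) shows that $|P^i\psi|\le(i+1)M^2(1-\gamma)^{i-1}$ everywhere. Apply this to $\psi=K(x,\cdot)-1+r(x)$ in (15). We obtain
$$|K_m-1|\le(1-\gamma)^m+m^2M^2(1-\gamma)^{m-2}.$$
We can thus fix $m=O\{\gamma^{-1}\log(M/\gamma)\}$ such that, for all $x$ and $y$,

$$s(x):=r(x)^m\le1/8,\qquad|K_m(x,y)-1|\le1/8. \tag{16}$$

A run of $m$ steps from $x$ gives a coin with success probability $s(x)$. Independent runs from $x$ and from $y$, together with (iii), give an unbiased estimator of each term of (15). So $K_m(x,y)$ has an unbiased estimator in $[0,mM]$ of expected cost $O(mM)$.

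By (16) and Lemma 4.1, both $s(x)$ and $K_m(x,y)-1$ have unbiased estimators with values $\pm1/4$. Each has expected cost $O(m^3M^3)$.

*Step 2: the proposal.* Let $Q=P^m$ and $\Pi\psi=\pi(\psi)$, and let $n$ be an integer chosen below. Run the chain from $\mu$ for $m(n+1)$ steps, and discard the run if its first $m$ steps are all holds. Put $w(y)=\int\mu(dx)K_m(x,y)$, so that $\pi(w)=1-\mu(s)$.

By reversibility, the final state of a retained run has sub-probability density $Q^nw$ with respect to $\pi$. Since $Q^n-\Pi=(Q-\Pi)^n$, this density equals $1+h$, where

$$h(y)=-\mu(s)+(Q-\Pi)^nw(y). \tag{17}$$

*Step 3: estimating $h$ cheaply.* We have
$$(Q-\Pi)\psi(x)=s(x)\psi(x)+\int\{K_m(x,y)-1\}\psi(y)\,\pi(dy).$$
Start from $y_0=y$. For $i=1,\dots,n$, do one of the following, each with probability $1/2$.

- Set $y_i=y_{i-1}$, and let $W_i=\pm1/4$ be an unbiased estimator of $s(y_{i-1})$.
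- Simulate $y_i\sim\pi$ by (ii), and let $W_i=\pm1/4$ be an unbiased estimator of $K_m(y_{i-1},y_i)-1$.

Finally, simulate $x\sim\mu$ and let $\hat w\in[0,mM]$ be an unbiased estimator of $K_m(x,y_n)$. All these estimators use fresh random numbers. Then $V=\hat w\prod_{i=1}^n(2W_i)$ satisfies

$$EV=(Q-\Pi)^nw(y),\qquad|V|\le\eta:=2^{-n}mM,$$

and its expected cost is $O(nm^3M^3)$. Choose $n=O\{\log(mM)\}$ such that $\eta\,nm^3M^3\le1$. In particular $\eta\le1/8$, and so $|h|\le1/4$.

Let $V'=V/\eta$ with probability $\eta$, and otherwise let $V'=0$ without computing $V$. Then $EV'=EV$ and $|V'|\le1$, and the expected cost of $V'$ is $O(1)$.

Let $I$ indicate that a fresh run of $m$ steps from $\mu$ consists only of holds. By (17), $V'-I$ is an unbiased estimator of $h(y)$, bounded by 2. By Lemma 4.1 with $\varepsilon=1/4$, an expected number $O(1)$ of copies gives a coin with success probability $1/2+h(y)$.

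*Step 4: rejection.* We now run Algorithm 2.

> 1. Run the chain from $\mu$ for $m(n+1)$ steps, ending at $Y$.
> 2. If the first $m$ steps were all holds, go to step 1.
> 3. With probability $1/3$, output $Y$ and stop.
> 4. Simulate a coin with success probability $1/2+h(Y)$. If it succeeds go to step 1; otherwise go to step 3.

**Algorithm 2:** Exact simulation from $\pi$.

Steps 3 and 4 of the algorithm form a two-coin scheme (Gonçalves et al., 2017). They use at most two coins in expectation and accept $Y=y$ with probability

$$\frac{1/3}{1/3+(2/3)\{1/2+h(y)\}}=\frac1{2\{1+h(y)\}}.$$

Each attempt therefore outputs a point of $dy$ with probability exactly $\pi(dy)/2$. So the output has law $\pi$, and the expected number of attempts is two. The cost bound follows from Wald's identity. □

## 5. Exact simulation from $f$

Proposition 4.1 does not apply directly to Algorithm 1, because Lemma 3.2 gives no information where $f$ is very small. We merge all such points into one state. Throughout this section, the assumptions of part (a) or part (b) of Theorem 2.1 hold.

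### 5.1. Crude bounds

Divide $\tilde f$ by $\tilde f(x_0)$, so that $Z=1/f(x_0)$. Define

$$\bar Z=e^D(2\pi e\kappa)^{q/2},\qquad H(x)=(30\bar Z)^2\exp(-\|x-x_0\|/\sqrt\kappa).$$

**Lemma 5.1.**

*(i) We have $f\le30$, $1/30\le Z\le\bar Z$ and $\tilde f\le H$. Both $\int H$ and $\int\sqrt H$ are at most $e^{O(L)}$.*

*(ii) If $b>0$ and $B=\{f<b\}$ satisfies $f(B)\le1/2$, then $f(B)\ge cb^2$.*

The proof is in Appendix A. The integrals of $H$ and $\sqrt H$ are explicit, and the corresponding densities can be simulated with a gamma radius and a uniform direction. Thus the assumptions supply a hat function, with a rejection cost bounded only by $e^{O(L)}$. It will be used very rarely.

We also need an initial density $\mu\le M_0f$ with a known $M_0=e^{O(L)}$. In part (b) it is given.

In part (a), simulate $Y\sim N(x_0,I)$ until $\tilde f(Y)\ge e^{-4}$. By (3), the variable $(2+\frac12\log\tilde f(Y))_+$ has mean at least 1. It is at most $2+D/2$, so each trial succeeds with probability at least $1/(2+D)$. The resulting density satisfies $\mu\le(2+D)e^4\bar Zf$, and its expected cost is at most $2+D$.

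### 5.2. Proof of Theorem 2.1

Define $a$ by $\sqrt a=(60M_0\int\sqrt H)^{-1}$, and put

$$B=\{\tilde f<a\},\qquad G=\mathbf R^q\setminus B,\qquad b=a/Z .$$

On $B$ we have $\tilde f\le\sqrt{aH}$, and $Z^{-1}\int\sqrt{aH}\le1/(2M_0)$. Hence $f(B)\le1/2$, and Lemma 5.1 gives

$$b^{-1}+f(B)^{-1}\le e^{O(L)}. \tag{18}$$

Let $f_B$ be $f$ conditioned on $B$. Rejection from $\sqrt{aH}$ simulates from $f_B$ at expected cost at most

$$\{2M_0f(B)\}^{-1}. \tag{19}$$

*The merged chain.* Identify all points of $B$ with one state $*$, and let $\pi$ be the image of $f$ on $G\cup\{*\}$. Define a kernel $\bar P$ as follows. From $x\in G$, apply Algorithm 1. From $*$, simulate $x\sim f_B$ and then apply Algorithm 1. In both cases, record a result in $B$ as $*$.

The law of two consecutive stationary states is the image of $f(x)\,dx\,P(x,dy)$. Hence $\bar P$ is reversible and positive. Its Dirichlet form is $\mathcal E$ restricted to functions that are constant on $B$.

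*The spectral gap.* Let $\psi$ be bounded, constant on $B$ and of mean zero. Split $\psi^2$ into its parts on $G$ and on $B$. By (5),

$$\int_{T_R^c}(\psi^2+\nu*\psi^2)f\le2e^{-R}\Big\{\int_G\psi^2dx+\psi(*)^2\Big\}\le2e^{-R}\{b^{-1}+f(B)^{-1}\}\|\psi\|^2 .$$

Take $R=CL$ with $C$ large. By (12) and (18), the right side is at most $\|\psi\|^2/(2\Gamma)$, and also $b\ge e^{-R}$. Lemma 3.3 now gives

$$\mathcal E(\psi)\ge\|\psi\|^2/(2\Gamma). \tag{20}$$

Put $\gamma=1/(4\Gamma)$. By (20) and positivity, $\bar P$ has the contraction property required in Proposition 4.1.

*The holding probabilities.* A hold is a rejection at a point of $G$, or a transition from $*$ to $*$. Since $b\ge e^{-R}$, (5) shows that $G\subset T_R$. Lemma 3.2 then gives $1-r(x)\ge e^{-4}\rho/2\ge\gamma$ on $G$. Applying (20) to $1_B-f(B)$ gives $1-r(*)\ge\{1-f(B)\}/(2\Gamma)\ge\gamma$.

*The density $K$.* The kernel $\bar P$ has the form (13) with $K(*,*)=0$ and

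$$K(x,y)=\frac{Z\,k(x-y)}{\max\{\tilde f(x),\tilde f(y)\}},\qquad x,y\in G .$$

When exactly one argument is $*$, $K$ is the expectation of the same expression with that argument drawn from $f_B$.

If $X$ has density $H/\int H$, then $\{\tilde f(X)/H(X)\}\int H$ is an unbiased estimator of $Z$, bounded by $\int H$. Also $k\le2^{Jq}$. So $K$ has a nonnegative unbiased estimator bounded by $a^{-1}2^{Jq}\int H$. Rejection from $H$ simulates from $\pi$ at expected cost $e^{O(L)}$. Together with (18) and (19), this shows that (i)–(iii) of Proposition 4.1 hold with $M=e^{O(JL)}$.

*The cost.* In a run from $\mu$, the probability of being at $*$ at any fixed time is at most $M_0f(B)$, because $\pi$ is invariant. By (19), each step therefore has expected cost at most 2. The initial draw has expected cost $O(L)$. Proposition 4.1 gives an exact draw from $\pi$ at expected cost

$$O\{\gamma^{-1}\log^2(M/\gamma)\}=O(\kappa e^{43J}J^2L^2).$$

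If this draw is $*$, replace it by a draw from $f_B$. By (19) this adds at most 1 to the expected cost, and the result has density $f$.

Finally, $J=O\{\sqrt{\log(3L)}\}$ under Condition 2.3, and $J=O(\sqrt L)$ under Condition 2.2. This proves both parts. □

## 6. A lower bound under Condition 2.2

We prove Theorem 2.3 by hiding a tree of bumps inside a normal density. The root holds almost all the mass. The tree has exponentially small relative volume, so evaluations miss it. Its finest branches are nevertheless so closely spaced that the Poincaré constant stays small. We work first in $\mathbf R^d$, with $d$ large.

### 6.1. The tree

Let $p=16d+1$, $\sigma=2pd$, $\theta=(7/16)^p$ and $\beta(x)=(1-\|x\|^2)_+^p$. For $s=\|x\|^2<1$,

$$\Delta\beta=2p(1-s)^{p-2}\{2(p-1)s-d(1-s)\}.$$

This is at least $\sigma\beta$ for $s\ge1/16$, and at least $-2\sigma\beta$ otherwise. Hence

$$\Delta\beta\ge\sigma\beta-3\sigma\beta\,1\{\|x\|\le1/4\}. \tag{21}$$

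The *core* of a ball is the concentric ball with a quarter of its radius.

Let $\ell=8\sqrt d$, and subdivide the cube $[-\ell/2,\ell/2]^d$ dyadically down to level $4d$. Put $r_j=2^{-j}\ell\sqrt d/40$. The root of the tree is the ball of radius $r_0$ about the origin.

The centre of a cube of level $j\ge1$ is at distance $20r_j$ from the centre of its parent cube. Along this segment place a chain of 40 balls of radius $r_j$, spaced $r_j/2$ apart and ending at the centre of the smaller cube. The first is a child of the ball at the centre of the parent cube. Each of the others is a child of the preceding one.

The tree has depth $160d$, and each ball has at most $2^d$ children. For a ball $i$ with centre $z_i$ and radius $r(i)$, let $\beta_i(x)=\beta\{(x-z_i)/r(i)\}$. The core of each child of $i$ lies within distance $3r(i)/4$ of $z_i$, so $\beta_i\ge\theta$ on that core. Define

$$\zeta=\frac{\theta}{24\cdot2^d},\qquad w_i=\zeta^{\operatorname{depth}(i)},\qquad u=\sum_iw_i\beta_i .$$

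Apply (21) to each term of $u$. A child has at least half the radius of its parent. So the negative terms from the children of $i$ have total size at most

$$2^d\cdot3\sigma\cdot4r(i)^{-2}\,\zeta w_i\,\beta_i/\theta=\tfrac12\sigma r(i)^{-2}w_i\beta_i ,$$

which is half the positive term of $i$. Only the negative term of the root remains. Let $\beta_0$ and $O_0$ be the bump and the core of the root. Then

$$\Delta u\ge\sigma r_0^{-2}\big(u/2-3\beta_01_{O_0}\big),\qquad 800\le\sigma r_0^{-2}\le850. \tag{22}$$

The weights of all balls other than the root sum to at most $\sum_{j\ge1}(\theta/24)^j\le\theta$. Hence

$$u\le2,\qquad\beta_0\le u\le2\beta_0\ \text{ on }O_0. \tag{23}$$

Let $\mathcal H$ be the support of $u$. A ball of radius $r$ has volume at most $(2\pi e/d)^{d/2}r^d$, and level $j\ge1$ has $40\cdot2^{jd}$ balls. Therefore, for large $d$,

$$\operatorname{vol}(\mathcal H)\le(1+160d)\big(\ell\sqrt{2\pi e}/40\big)^d\le4^{-d}(\ell/2)^d. \tag{24}$$

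### 6.2. Proof of Theorem 2.3

Let $w_*=\zeta^{160d}$ be the smallest weight, and let $\delta=80^{-d/2}\theta w_*$. Then $\log(1/\delta)=O(d^2)$. For $U\in[-\ell/4,\ell/4]^d$, define

$$\tilde f_U(x)=\{\delta\varphi_1(x)^{1/2}+u(x-U)\}^2 .$$

Let $Z_U$ be its integral and $f_U=\tilde f_U/Z_U$. This density is positive and $C^2$.

*The assumptions.* We have $\Delta\varphi_1^{1/2}\ge-(d/2)\varphi_1^{1/2}$, and (22) gives $\Delta u\ge-2550u$. So Condition 2.2 holds with $\lambda=O(d)$. Appendix B shows that Condition 2.1 holds with $C_P=O(d)$.

By (23) and (24), $\sup\tilde f_U\le9$ and $Z_U\le e^{O(d\log d)}$. Since $\tilde f_U\ge\delta^2\varphi_1$, we get $f_U(0)\ge e^{-D}\sup f_U$ and $\varphi_1\le e^Df_U$, with $D=O(d^2)$. All these constants can be chosen independently of $U$.

*The hidden mass.* The core $O_0$ contains a cube of side $\ell/80$, so $Z_U\ge80^{-d}\theta^2$. Outside $U+\mathcal H$ we have $\tilde f_U=\delta^2\varphi_1$. Thus

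$$f_U(U+\mathcal H)\ge1-w_*^2\ge0.99. \tag{25}$$

*The number of evaluations.* Take $U$ uniformly distributed. By (24), any fixed point lies in $U+\mathcal H$ with probability at most $4^{-d}$.

Run the algorithm on the reference function $\delta^2\varphi_1$, stopping it if it asks for more than $3^d$ evaluations. Its evaluation points, and its output if it has one, are independent of $U$. With probability at least $1-(3^d+1)4^{-d}$, none of them lies in the closed set $U+\mathcal H$. In that case the run on $\tilde f_U$ with the same random numbers receives the same values and derivatives. So it either uses more than $3^d$ evaluations or does not output a point of $U+\mathcal H$.

By (25), an algorithm with error at most $1/4$ outputs a point of $U+\mathcal H$ with probability at least $0.74$. For large $d$, it must therefore use more than $3^d$ evaluations with probability at least $1/2$. Hence its expected cost is at least $3^d/2\ge2^d$ for some $U$.

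For $q>d$, multiply each density by the standard normal density in the other $q-d$ coordinates. Then $\lambda=O(q)$, the Poincaré constant remains $O(d)$ by tensorisation, and $D$ is unchanged. The argument above applies to the set $(U+\mathcal H)\times\mathbf R^{q-d}$. □

## 7. Discussion

For targets with a known Poincaré constant and a suitable start, a lower bound on $\operatorname{div}\alpha$ is enough for exact simulation at polynomial cost. The algorithm needs no derivatives, no diffusion paths and no local upper bounds of the kind used with layered Brownian bridges. Adding $\|\alpha\|^2$ to the bounded quantity raises the worst-case cost to $\exp\{\Theta(\sqrt L)\}$, apart from the factor $\kappa$. Discarding the square, which looks like a mere convenience in checking (1), therefore changes the complexity of the problem.

The results have limits. Exactness depends on $\lambda$, $C_P$ and $D$ being valid bounds. For mixture posteriors with well separated modes $C_P$ can be very large, so Example 2.1 does not give a cost polynomial in the sample size. The absolute constants are large and have not been optimised, and we make no claim about practical running times. We also do not know whether the power $L^2$ in Theorem 2.1(a) can be lowered, or whether the initial density in Theorem 2.1(b) can be dispensed with.

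## A. Proof of Lemma 5.1

(i) We use the exponential integrability result of Bobkov and Ledoux (1997). If $X$ satisfies a Poincaré inequality with constant $\kappa$ and $F$ is 1-Lipschitz, then $F(X)$ is integrable and
$$E\exp[\{F(X)-EF(X)\}/\sqrt\kappa]\le3 .$$

Let $X\sim f$ and $\bar x=EX$. Condition 2.1, applied to truncated coordinates, gives $E\|X-\bar x\|^2\le q\kappa$. Hence $E\exp(\|X-\bar x\|/\sqrt\kappa)\le3e^{\sqrt q}$.

By (4) and Jensen's inequality, $f\le e^2S_1f$. Therefore

$$f(x)e^{\|x-\bar x\|/\sqrt\kappa}\le3e^{2+\sqrt q}\sup_z\big\{e^{\|z\|/\sqrt\kappa}\varphi_1(z)\big\}=3e^{2+\sqrt q+1/(2\kappa)}(2\pi)^{-q/2}\le30. \tag{26}$$

In particular $f\le30$ and $Z\ge1/30$. The normal law maximises entropy for a given second moment, so $\sup f\ge(2\pi e\kappa)^{-q/2}$. This gives $Z\le\bar Z$.

Using (26) at $x$ and at $x_0$, and the triangle inequality,
$$f(x)f(x_0)\le30^2e^{-\|x-x_0\|/\sqrt\kappa}.$$
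Multiplying by $Z^2$ gives $\tilde f\le H$. The bounds on the integrals follow from $\int e^{-\|x\|/t}dx\le(2t\sqrt q)^q$.

(ii) By (4), $\int gS_tg\ge e^{-t}$. Apply Plancherel's theorem to $(1-\int gS_tg)/t$ and let $t\downarrow0$. By Fatou's lemma, $g\in H^1(\mathbf R^q)$ and $\int\|\nabla g\|^2\le2$.

Let $v=\min\{(g-\sqrt b/2)_+,\sqrt b/2\}$, which has compact support by (26). It equals $\sqrt b/2$ on $B^c$, and $\operatorname{vol}(B^c)\ge f(B^c)/30\ge1/60$. Its gradient vanishes almost everywhere outside $E=\{b/4<f<b\}$. By the Gagliardo–Nirenberg–Sobolev and Cauchy–Schwarz inequalities,

$$\sqrt b/120\le\|v\|_{L^{q/(q-1)}}\le\int\|\nabla v\|\le\{2\operatorname{vol}(E)\}^{1/2},$$

where the supremum norm is used if $q=1$. Thus $f(B)\ge b\operatorname{vol}(E)/4\ge cb^2$. □

## B. The Poincaré constant of $f_U$

Here $u$, $\beta_0$, $O_0$ and the dyadic cubes are all translated by $U$. Let $\psi$ be bounded and locally Lipschitz. Subtract a constant so that $\int_{O_0}\psi\beta_0^2=0$.

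### B.1. The tree

Integration by parts gives

$$\int\psi^2u\,\Delta u=\int\|\nabla\psi\|^2u^2-\int\|\nabla(\psi u)\|^2\le\int\|\nabla\psi\|^2u^2 .$$

With (22) and (23), this yields
$$\int\psi^2u^2\le\int\|\nabla\psi\|^2u^2+12\int_{O_0}\psi^2\beta_0^2 .$$

On the convex set $O_0$, the Hessian of $-\log\beta_0^2$ is at least $4pr_0^{-2}I\succeq d^{-1}I$. By the inequality of Brascamp and Lieb (1976), a density with this property has Poincaré constant at most $d$. Since $\beta_0\le u$,

$$\int\psi^2u^2\le13d\int\|\nabla\psi\|^2u^2. \tag{27}$$

### B.2. The normal part

Suppose that a probability measure $m$ has Poincaré constant $C_m$ and that $m(E)\ge\varepsilon$. Then $\varepsilon\,m(\psi)^2\le2\int_E\psi^2dm+2\operatorname{Var}_m(\psi)$, and so

$$\int\psi^2dm\le\frac3\varepsilon\Big\{C_m\int\|\nabla\psi\|^2dm+\int_E\psi^2dm\Big\}. \tag{28}$$

First apply (28) to the standard normal law, for which $C_m=1$, with $E$ the cube of level 0. This cube contains the ball of radius $2\sqrt d$ about the origin, so we may take $\varepsilon=3/4$.

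Next apply (28) to the uniform law on each cube $Q$ of level $4d$. Take for $E$ the concentric cube $E_Q$ with $1/80$ of the side length. Here $\varepsilon=80^{-d}$ and $C_m\le\ell^2256^{-d}$, so $C_m/\varepsilon\le1$ for large $d$. For large $d$, the density $\varphi_1$ also varies by a factor of at most 2 on each $Q$. Summing over $Q$ and combining the two applications,

$$\int\psi^2\varphi_1\le C\int\|\nabla\psi\|^2\varphi_1+C\,80^d\sum_Q\int_{E_Q}\psi^2\varphi_1 .$$

Each $E_Q$ lies in the core of the ball at the centre of $Q$. On $E_Q$ we therefore have $u^2\ge\theta^2w_*^2\ge80^d\delta^2\varphi_1$. Hence

$$\int\psi^2\delta^2\varphi_1\le C\int\|\nabla\psi\|^2\delta^2\varphi_1+C\int\psi^2u^2. \tag{29}$$

Finally, $\delta^2\varphi_1+u^2\le\tilde f_U\le2(\delta^2\varphi_1+u^2)$. So (27) and (29) give
$$\operatorname{Var}_{f_U}(\psi)\le\int\psi^2f_U\le Cd\int\|\nabla\psi\|^2f_U. \qquad\square$$
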